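# The Optimal Price of Anarchy of Monotone Model Rewards in Federated Learning with Additive Contributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning (FL) server can pay clients in models by giving each client a contribution-dependent fraction of what the others contribute. We determine how efficient such rewards can be when the server knows neither costs nor learning curves. We assume additive contributions, linear costs and convex losses, and measure the price of anarchy (PoA) of social cost over nonzero pure equilibria. With $N$ clients, the rule of Wu et al. (2024) has PoA $N$ for every choice of its hyperparameters, as does standard FL. Among rules that are concave in a client's own contribution, the optimal PoA is $\ln(N+1)+O(1/\ln N)$, and we give an explicit rule with this guarantee. If at most a fraction $\delta$ of the others' contributions may be withheld, the optimum for concave rules is $\ln(1+\delta N)/\delta$ up to an additive $1$, for all $N$ and $\delta$. Among rules that are only required to be monotone, the optimum is $(\frac12+o(1))\ln N$, although the rule achieving this is not guaranteed to have an equilibrium in every instance.

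## 1 Introduction

Standard FL gives all clients the same model, so a client gains little from contributing more. Wu et al. (2024) proposed *incentive-aware federated learning* (IAFL), in which a client's contribution determines the fraction of the others' updates that enters their model. This design uses no money and requires no knowledge of the clients' costs.

IAFL rests on two game-theoretic results. Its Proposition 1 shows that a client contributes more when their access to the others' contributions increases with their own. Its Proposition 3 shows that a natural rule of this kind, which compares each client with the top contributor, has a poor equilibrium. IAFL therefore compares each client with a fixed contribution ceiling. Neither result says how close the clients come to an efficient outcome.

*How efficient can any rule of this kind be, and is a ceiling needed?* We show that the ceiling does not improve the worst case: the social cost can still be $N$ times the optimum. A different rule, which has no ceiling, reduces this factor to $\ln N+o(1)$. No concave rule goes below $\ln(N+1)$, and no monotone rule goes below half of that.

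Wu et al. also want low contributors to end up with good models. *How much efficiency does a guaranteed minimum reward cost?* For concave rules, we find the whole trade-off up to an additive constant.

In summary, we construct the *share-price rule* (Section 4) and prove matching lower and upper bounds (Section 5). We also show that its guarantee nearly survives when myopic clients contribute irrevocably during training. We then specialize to power-law learning curves (Section 6). All results concern the contribution game, and we do not analyze the convergence of a training algorithm.

## 2 Related works

**Model rewards in FL.** Sim et al. (2020), Xu et al. (2021) and Lin et al. (2023) design model rewards to meet fairness criteria. Karimireddy et al. (2022) maximize the contributed data using information about the costs. Alkarmi et al. (2026) show that interior equilibria of a Shapley-value mechanism do not maximize welfare. We optimize a worst-case guarantee over whole classes of rules that observe only contributions.

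**Data exchange.** Bhaskara et al. (2024) and Akrami et al. (2024) construct balanced exchanges from given utilities. Closest to our setting, Hakim et al. (2026) let each pair of clients swap data one for one. They prove that the maximal equilibrium is Pareto-optimal among the outcomes of their game. In our measure, which counts every nonzero equilibrium, their rule has PoA $N$ (Proposition 1).

**Excludable public goods.** Serial cost sharing (Moulin, 1994) approximates the social cost of a binary excludable good within $H_N=\ln N+0.577\ldots+o(1)$ (Moulin & Shenker, 2001; Roughgarden & Sundararajan, 2009). Dobzinski et al. (2008) prove an $\Omega(\log N)$ lower bound for truthful budget-balanced mechanisms. We take the social-cost objective and the use of an equal-revenue distribution from this literature. Its bounds concern truthful reports and do not apply to Nash equilibria in contributions. Our guarantee is below $H_N$ for large $N$.

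**Mechanisms with scalar strategies.** Sanghavi & Hajek (2004) and Johari & Tsitsiklis (2009) optimize the PoA of rules for dividing a private good. Our reduction to marginal prices follows their use of linear utilities. Setting prices equal to cost shares is the idea behind the ratio equilibrium of Kaneko (1977). Our uniqueness proof follows the aggregative method of Cornes & Hartley (2007).

## 3 Notations and backgrounds

There are $N\ge2$ clients, and client $i$ contributes $p_i\ge0$. Write $P=\sum_jp_j$ and $Q_i=P-p_i$. When $P>0$, the *share* of client $i$ is $s_i=p_i/P$.

A *reward rule* is a family of Borel functions $h_i$ with $0\le h_i(\boldsymbol p)\le Q_i$. Client $i$ receives a model trained on an amount of data
$$x_i(\boldsymbol p)=p_i+h_i(\boldsymbol p),$$
which we call their *access*. This is the additive case of the game of Wu et al. (2024), used in their Proposition 3 and Appendix C. Four rules from the literature are:

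| Rule | $h_i(\boldsymbol p)$ |
|---|---|
| Standard FL | $Q_i$ |
| Relative rule (Wu et al., 2024) | $Q_i\,p_i/\max_jp_j$ |
| Ceiling rule of IAFL, $\kappa\in[0,1]$ | $Q_i\min\{p_i/p_{\rm ceil},1\}^{1-\kappa}$ |
| Fair exchange (Hakim et al., 2026) | $\sum_{j\ne i}\min\{p_i,p_j\}$ |

**Definition 1.** A rule is *monotone* if each $h_i$ is non-decreasing in $p_i$. It is *concave* if each $h_i$ is also concave in $p_i$. For $\delta\in(0,1]$, it is a *$\delta$-rule* if $h_i\ge(1-\delta)Q_i$ everywhere.

Monotonicity is the weak form of the condition in Proposition 1 of Wu et al. All four rules above are concave, and every rule is a $1$-rule. We assume neither symmetry nor continuity.

**Costs and efficiency.** An *instance* gives each client a continuous, convex, non-increasing loss $\ell_i:[0,\infty)\to[0,\infty)$, and the losses are not all zero. Client $i$ minimizes
$$C_i(\boldsymbol p)=\ell_i(x_i(\boldsymbol p))+p_i .$$
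Thus loss is measured in units of contribution. A client with a bounded concave reward $g_i(x)$ and unit cost $c_i$ has $\ell_i=(\sup g_i-g_i)/c_i$. The social cost and its optimum under full sharing are
$$\mathrm{SC}(\boldsymbol p)=\sum_iC_i(\boldsymbol p),\qquad \mathrm{OPT}=\min_{y\ge0}\Big(y+\sum_i\ell_i(y)\Big).$$

**Definition 2.** The PoA of a rule is the supremum of $\mathrm{SC}(\boldsymbol p)/\mathrm{OPT}$ over all instances and all pure Nash equilibria $\boldsymbol p\neq\boldsymbol0$.

We exclude $\boldsymbol 0$ because no rule can affect whether it is an equilibrium: a lone contributor always has $x_i=p_i$. Throughout, we write
$$\Lambda=\ln(1+\delta N),\qquad b=\frac1{1+\delta N},\qquad \bar b=1-b=\delta Nb .$$

## 4 Model rewards without a ceiling

### 4.1 Incentive mechanism

For a monotone rule, define the *price* that client $i$ faces for further access:
$$\pi_i(\boldsymbol p)=\inf_{t>p_i}\frac{t-p_i}{x_i(t,\boldsymbol p_{-i})-x_i(\boldsymbol p)}\in[0,1].$$
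One more unit of data costs $1$ and could serve everyone. A large sum of prices therefore signals inefficiency.

**Lemma 1.** *Every monotone rule satisfies $\mathrm{PoA}\ge\sum_i\pi_i(\boldsymbol p)$ for every $\boldsymbol p\ne\boldsymbol0$.*

**Proposition 1.** *If a monotone rule has $h_i(\boldsymbol p)=Q_i$ for all $i$ at some $\boldsymbol p\neq\boldsymbol 0$, then its PoA is exactly $N$. This covers all four rules in Section 3, for every $p_{\rm ceil}$ and $\kappa$.*

The proofs are in Appendix A.1. Raising the ceiling does not help, since the prices of the ceiling rule also tend to $1$ at equal contributions far below the ceiling.

**Mechanism design.** We first choose prices with a small sum and then integrate them to obtain the rewards. A client with share $s$ faces the price
$$\lambda(s)=\min\{1,\ b+\beta s\}.$$
The *share-price rule* sets $h_i(\boldsymbol 0)=0$ and otherwise
$$h_i(\boldsymbol p)=\gamma(s_i)\,Q_i,\qquad \gamma(s)=1-\delta+\int_0^s\Big(\frac1{\lambda(\sigma)}-1\Big)\frac{d\sigma}{(1-\sigma)^2}. \tag{1}$$
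Here $\beta>\bar b$ is the unique number for which $\gamma(1)=1$. At every nonzero profile, the prices sum to at most
$$\alpha:=Nb+\beta .$$

**Lemma 2.** *The share-price rule is a well-defined, continuous, concave $\delta$-rule. Each $x_i$ is non-decreasing in every contribution, and $\partial x_i/\partial p_i=1/\lambda(s_i)$ at every $\boldsymbol p\ne\boldsymbol0$. Moreover,*
$$\alpha\le\Lambda/\delta+\min\{1,\,4/\Lambda\}.$$

The proof is in Appendix B.1. The reward rate $\gamma$ depends only on the client's share, so the server needs no estimate of the scale of contributions.

### 4.2 Paying rewards during training

The server can apply (1) to cumulative contributions. By Lemma 2, access never decreases, so no reward has to be taken back.

**Definition 3.** A *myopic run* is a sequence of profiles starting at $\boldsymbol 0$. At each step at most one client raises their contribution, and that client's cost is non-increasing along the raise. The run is *complete* if it converges to a profile at which no client gains from a further raise.

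Under (1), we obtain a complete run by giving each client infinitely many turns, in any order, to make a best non-negative addition (Appendix C).

## 5 Theoretical analysis

### 5.1 Lower bound

**Theorem 1 (Limits of model rewards).** *For all $N\ge2$ and $\delta\in(0,1]$:*

1. *every concave $\delta$-rule has $\mathrm{PoA}\ge\ln(1+\delta N)/\delta$, even if the clients share one learning curve and differ only in their costs;*
2. *every monotone $\delta$-rule has $\mathrm{PoA}\ge\ln(1+\delta N)/(2\delta)$.*

The proof is in Appendix A.2. The server has at most $\delta Q_i$ of extra access to offer client $i$. It must spread this amount over about $\Lambda$ scales of possible contributions, so prices cannot be low at all of them.

### 5.2 Matching guarantee

**Theorem 2 (Share-price rule).** *Under (1), every instance has the following properties.*

1. *At every nonzero equilibrium, $C_i(\boldsymbol p)\le\ell_i(y)+\lambda(s_i)y$ for all $i$ and $y\geq 0$. Consequently,*
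$$\mathrm{SC}(\boldsymbol p)\le\min_{y\ge0}\Big(\alpha y+\sum_i\ell_i(y)\Big)\le\alpha\,\mathrm{OPT}. \tag{2}$$
2. *A pure equilibrium exists. If $\boldsymbol0$ is the only one, it also satisfies (2).*
3. *If the losses are strictly convex, all nonzero equilibria have the same total $P$ and the same access levels $x_i$.*

The proof is in Appendix B.2. Part 1 also limits defection. No coalition could make all its members better off by pooling data on its own at $\alpha$ times the cost.

**Corollary 1.** *The infimum $\mathrm{PoA}^*$ of the PoA over concave $\delta$-rules satisfies*
$$\frac{\ln(1+\delta N)}\delta\ \le\ \mathrm{PoA}^*\ \le\ \frac{\ln(1+\delta N)}\delta+\min\Big\{1,\frac4{\ln(1+\delta N)}\Big\}.$$

For $\delta=1$, this is $\ln(N+1)+O(1/\ln N)$. For $\delta\le1/N$, it is at least $N\ln2$. Nearly equal rewards therefore bring back the inefficiency of standard FL.

**Theorem 3 (Training-time guarantee).** *Under (1), every complete myopic run with limit $\boldsymbol p\ne\boldsymbol0$ has $\mathrm{SC}(\boldsymbol p)\le(\alpha+3/\delta)\,\mathrm{OPT}$. Conversely, consider a $\delta$-rule whose access levels are non-decreasing in all contributions. Its worst ratio over instances and such runs is at least $\Lambda/\delta$ if it is concave, and at least $\Lambda/(2\delta)$ if it is monotone.*

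The proof is in Appendix C. The limit need not be an equilibrium, because early contributors may regret having paid high prices.

### 5.3 Rules that are not concave

The factor $\frac12$ in Theorem 1 cannot be improved for $\delta=1$.

**Theorem 4.** *There is a monotone rule with $\mathrm{PoA}\le\frac12\ln N+O(\sqrt{\ln N})$.*

The proof is in Appendix D. The rule pays rewards in small jumps. These are staggered so that, at every profile, clients are on average about halfway to their next jump. We do not claim that this rule has a pure equilibrium in every instance.

## 6 Power-law learning curves

The lower bounds above use piecewise linear losses. The separation from the ceiling rule persists for a smooth learning curve shared by all clients.

**Proposition 2.** *Fix $a>0$, let $r=a/(1+a)$, and restrict the instances to $\ell_i(x)=(1+x)^{-a}/c_i$ with $c_i>0$. Then:*

1. *the rules in Proposition 1 have $\mathrm{PoA}\ge N^{r}/(1+a)$, even with identical clients;*
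2. *every concave $\delta$-rule has $\mathrm{PoA}\ge(\Lambda/\delta)^{r}/(1+a)$;*
3. *the share-price rule has $\mathrm{PoA}\le\alpha^{r}$.*

The proof is in Appendix E. For $a=\delta=1$, the share-price rule improves the PoA from $\Omega(\sqrt N)$ to $\Theta(\sqrt{\ln N})$, the optimal order among concave rules.

## 7 Conclusion & discussion

In the additive contribution game, the worst-case inefficiency of IAFL's reward rule can be reduced from $N$ to $\ln N+o(1)$, and no concave rule does better.

The share-price rule is designed for the worst case and withholds a great deal. For $\delta=1$ and equal contributions, its reward rate is $O(\ln\ln N/\ln N)$. Taking $\delta=\frac12$ guarantees every client half of the others' contributions and roughly doubles the PoA.

We have assumed verifiable and interchangeable contributions, and Theorem 3 assumes myopic clients. It remains open whether the constant $\frac12$ is attained by a monotone rule that always has a pure equilibrium.

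## A Proofs of the lower bounds

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Fix $\boldsymbol p\ne\boldsymbol0$ and $M>P$. Write $\pi_i=\pi_i(\boldsymbol p)$ and $x_i=x_i(\boldsymbol p)$, and set
$$\ell_i(x)=(1-\pi_i)(x_i-x)_++\pi_i(M-x)_+ . \tag{3}$$
This loss has slope $-1$ below $x_i$ and slope at least $-\pi_i$ above it.

A deviation to $t>p_i$ lowers the loss by at most $\pi_i\,(x_i(t,\boldsymbol p_{-i})-x_i)\le t-p_i$. By monotonicity, a deviation to $t<p_i$ lowers access by at least $p_i-t$, so it raises the loss by at least $p_i-t$. Hence $\boldsymbol p$ is an equilibrium. We have $\mathrm{SC}(\boldsymbol p)\ge(M-P)\sum_i\pi_i$ and $\mathrm{OPT}\le M$. Let $M\to\infty$. □

**Remark A.1.** Suppose the rule is concave and every $p_i>0$. Then $1/\pi_i$ is the finite right derivative of $x_i$ in $p_i$, so $x_i(t,\boldsymbol p_{-i})\le x_i+(t-p_i)/\pi_i$ for all $t\geq 0$. The proof then also works with $\ell_i(x)=\pi_i(M-x)_+$. This is one common curve with costs $c_i=1/\pi_i$.

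*Proof of Proposition 1.* At the given profile, $h_i$ stays equal to $Q_i$ as $p_i$ rises. Hence every $\pi_i=1$, and Lemma 1 gives $\mathrm{PoA}\ge N$. Under any rule, client $i$ can deviate to the contribution $y$, so every equilibrium satisfies
$$C_i(\boldsymbol p)\le\ell_i(y)+y\qquad\text{for all }y\ge0. \tag{4}$$
Summing at the optimal $y$ gives $\mathrm{PoA}\le N$. All four rules share fully at $(p_{\rm ceil},\dots,p_{\rm ceil})$. □

### A.2 Proof of Theorem 1

We need the rising-sun inequality of Riesz (1932) for functions that may jump. We include a proof.

**Lemma A.1.** *Let $X$ be non-decreasing on $[-\Lambda,0]$ with $X(0)-X(-\Lambda)\le D$, and let $u>0$. Then the set*
$$E_u=\{\tau:\ u\,(X(\sigma)-X(\tau))>\sigma-\tau\ \text{ for some }\sigma\in(\tau,0]\}$$
*has outer measure at most $uD$.*

*Proof.* Put $G(\tau)=uX(\tau)-\tau$ and $G^*(\tau)=\sup_{\sigma\in[\tau,0]}G(\sigma)$. The function
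$$Y(\tau)=G^*(\tau)+\tau=\sup_{v\ge0}\big(uX(\min\{\tau+v,0\})-v\big)$$
is non-decreasing and takes values in $[uX(-\Lambda),uX(0)]$. Thus $Y'\geq 0$ exists almost everywhere and $\int Y'\le uD$.

If $\tau\in E_u$, then $G^*(\tau)>G(\tau)$. If $X$ is also continuous at $\tau$, then $G^*$ is constant on a right neighbourhood of $\tau$. Since $X$ has countably many discontinuities, $Y'=1$ almost everywhere on $E_u$. □

**Step 1: A random profile.** Draw $T_1,\dots,T_N$ independently with density $1/(\delta Nt^2)$ on $[b,1]$, and set $p_i=T_i-b$. Then
$$\mathbb E\,p_i=\frac{\Lambda-\bar b}{\delta N}.$$
Hence $D_i:=\bar b+\delta Q_i$ satisfies $\mathbb E D_i\le\Lambda$.

Fix $i$ and $\boldsymbol p_{-i}$. For $\tau\in[-\Lambda,0)$, let $X(\tau)$ and $\pi(\tau)$ be the access and price of client $i$ at $p_i=e^\tau-b$. Set $X(0)=\bar b+Q_i$. Then $X$ is increasing. Since $X(-\Lambda)\ge(1-\delta)Q_i$, we have $X(0)-X(-\Lambda)\le D_i$. Changing variables gives
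$$\mathbb E[\pi_i\mid\boldsymbol p_{-i}]=\frac{A_i}{\delta N},\qquad\text{where }A_i=\int_{-\Lambda}^0e^{-\tau}\pi(\tau)\,d\tau .$$

**Step 2: Concave rules.** Here $X'(\tau)=e^\tau/\pi(\tau)$ almost everywhere. By the Cauchy–Schwarz inequality,
$$\Lambda^2\le\int X'\cdot\int\frac1{X'}\le D_iA_i .$$

**Step 3: Monotone rules.** Fix $\tau<0$ and $p_i=e^\tau-b$. For $t\ge\bar b$,
$$\frac{x_i(t,\boldsymbol p_{-i})-x_i(\boldsymbol p)}{t-p_i}\le1+\frac{Q_i-h_i(\boldsymbol p)}{\bar b-p_i}=\frac{X(0)-X(\tau)}{1-e^\tau}.$$
Every $t\in(p_i,\bar b)$ equals $e^\sigma-b$ for some $\sigma\in(\tau,0)$. Using $e^\sigma-e^\tau\ge e^\tau(\sigma-\tau)$, we obtain
$$\frac1{\pi(\tau)}\le\sup_{\sigma\in(\tau,0]}\frac{X(\sigma)-X(\tau)}{e^\sigma-e^\tau}\le e^{-\tau}\sup_{\sigma\in(\tau,0]}\frac{X(\sigma)-X(\tau)}{\sigma-\tau},$$
where $1/0=\infty$. Thus $e^{-\tau}\pi(\tau)<u$ implies $\tau\in E_u$. By Lemma A.1,
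$$A_i=\int_0^\infty\big|\{\tau:e^{-\tau}\pi(\tau)\ge u\}\big|\,du\ge\int_0^\infty(\Lambda-uD_i)_+\,du=\frac{\Lambda^2}{2D_i}.$$

**Step 4: Averaging.** Jensen's inequality gives $\mathbb E[1/D_i]\ge1/\Lambda$. Hence $\mathbb E\sum_i\pi_i$ is at least $\Lambda/\delta$ for concave rules and at least $\Lambda/(2\delta)$ for monotone rules. Some profile in $(0,1)^N$ has a price sum at least this expectation. Lemma 1 and Remark A.1 complete the proof. □

## B Proofs for the share-price rule

### B.1 Proof of Lemma 2

**Step 1: The parameter $\beta$.** Let $J(\beta)$ be the integral in (1) at $s=1$. For $\beta>\bar b$, the integrand vanishes on $[\bar b/\beta,1)$. So $J$ is finite, continuous and strictly decreasing on $(\bar b,\infty)$, and it tends to $0$ at infinity. At $\beta=\bar b$, the integrand is at least $\bar b/(1-\sigma)$. By monotone convergence, $J(\beta)\to\infty$ as $\beta\downarrow\bar b$. Thus $J(\beta)=\delta$ has a unique solution $\beta>\bar b$, and $\gamma$ is continuous and non-decreasing from $1-\delta$ to $1$.

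**Step 2: Shape of the rule.** For $Q_i>0$, substituting $\sigma=t/(t+Q_i)$ in (1) gives
$$x_i(\boldsymbol p)=(1-\delta)Q_i+\int_0^{p_i}\frac{dt}{\lambda\big(t/(t+Q_i)\big)}. \tag{5}$$
This also holds for $Q_i=0$, because $\lambda(1)=1$. The integrand is at least $1$, non-increasing in $t$ and non-decreasing in $Q_i$. The derivative formula, concavity and monotonicity follow. Continuity away from $\boldsymbol0$ follows from (1), and continuity at $\boldsymbol 0$ follows from $x_i\le P$.

**Step 3: The bound on $\alpha$.** Put
$$I=\int_0^{\bar b}\Big(\frac1{b+u}-1\Big)du=\Lambda-\bar b,\qquad\beta_0=I/\delta .$$
Then $Nb+\beta_0=\Lambda/\delta$, so it suffices to bound $\beta-\beta_0$.

Let $\beta_1=\beta_0+\bar b$. As $\sigma$ ranges over $[0,\bar b/\beta_1]$, the variable $u=\beta_0\sigma/(1-\sigma)$ ranges over $[0,\bar b]$ and satisfies $u\le\beta_1\sigma$. This substitution gives $J(\beta_1)\le I/\beta_0=\delta$. Hence $\beta-\beta_0\le\bar b\le1$ and $\delta\beta\le\Lambda$. This proves the claim when $\Lambda\le4$.

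Suppose $\Lambda>4$. Substituting $u=\beta\sigma$ in $J(\beta)=\delta$ gives
$$\delta\beta=\int_0^{\bar b}\Big(\frac1{b+u}-1\Big)\frac{\beta^2}{(\beta-u)^2}\,du\ \ge I .$$
On $[0,\bar b]$, we have
$$\frac{\beta^2}{(\beta-u)^2}-1\le\frac{2\beta u}{(\beta-\bar b)^2},\qquad u\Big(\frac1{b+u}-1\Big)\le\bar b-u .$$
Therefore $\delta\beta-I\le\beta/(\beta-\bar b)^2$. Since $\Lambda-1\le\delta\beta\le\Lambda$,
$$\beta-\beta_0\le\frac{\delta\beta}{(\delta\beta-\delta\bar b)^2}\le\frac\Lambda{(\Lambda-2)^2}\le\frac4\Lambda .\qquad\square$$

### B.2 Proof of Theorem 2

Write $\ell'_{i,+}$ and $\ell'_{i,-}$ for the one-sided derivatives. Fix $\boldsymbol p\ne\boldsymbol0$ and let $\lambda_i=\lambda(s_i)$. By (5),
$$t\le\lambda_i\,x_i(t,\boldsymbol p_{-i})\qquad\text{for }0\le t\le p_i. \tag{6}$$
If client $i$ cannot gain from a raise, then
$$-\ell'_{i,+}(x_i)\le\lambda_i . \tag{7}$$
In that case, convexity and (6) give
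$$C_i(\boldsymbol p)\le\ell_i(y)+\lambda_i(y-x_i)+p_i\le\ell_i(y)+\lambda_iy\qquad\text{for }y\ge x_i. \tag{8}$$

**Part 1.** By (8), only $y<x_i$ remains. Let $t\le p_i$ be the least contribution that gives access at least $y$. Either $t=0$ or that access equals $y$, so $t\le\lambda_iy$ by (6). The equilibrium condition gives $C_i(\boldsymbol p)\le\ell_i(y)+t$, as required. Summing proves (2), since $\sum_i\lambda_i\le\alpha$ and $\alpha\ge1$.

**Part 2.** Each $C_i$ is continuous, and it is convex in $p_i$. A game with such costs and compact intervals as strategy sets has a pure equilibrium (Debreu, 1952). For $\varepsilon\in(0,1)$, let $\boldsymbol p^\varepsilon$ be an equilibrium with strategy sets $[\varepsilon,K]$, where $K=1+\max_i\ell_i(0)$. Contributing more than $K$ costs more than contributing $\varepsilon$. So $\boldsymbol p^\varepsilon$ is also an equilibrium with strategy sets $[\varepsilon,\infty)$.

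By continuity, a subsequential limit as $\varepsilon\to0$ is an equilibrium of the original game. Suppose this limit is $\boldsymbol0$. Sum (7) at $\boldsymbol p^\varepsilon$ and use the right-continuity of $\ell'_{i,+}$ to obtain $-\sum_i\ell'_{i,+}(0)\le\alpha$. Convexity then gives $\sum_i\ell_i(0)\le\sum_i\ell_i(y)+\alpha y$ for all $y$, which is (2).

**Part 3.** We have $x_i=P\,\xi(s_i)$, where $\xi(s)=1-(1-s)(1-\gamma(s))$ is non-decreasing and $\xi(s)\ge s$. Let $\boldsymbol p$ and $\tilde{\boldsymbol p}$ be nonzero equilibria. No client can satisfy all of $\tilde s_i>0$, $\tilde s_i\ge s_i$ and $\tilde x_i>x_i$. Indeed, such a client cannot gain from lowering $\tilde p_i$ or from raising $p_i$, so
$$-\ell'_{i,-}(\tilde x_i)\ge\lambda(\tilde s_i)\ge\lambda(s_i)\ge-\ell'_{i,+}(x_i),$$
contradicting strict convexity.

Since shares sum to $1$, some client has $\tilde s_i>0$ and $\tilde s_i\ge s_i$. If $\tilde P>P$, that client also has $\tilde x_i>x_i$, which is impossible. By symmetry, $\tilde P=P$. Now $\tilde x_i>x_i$ would force $\tilde s_i>s_i$, which is again impossible. By symmetry, $\tilde x_i=x_i$ for all $i$. □

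## C Proof of Theorem 3

Join consecutive profiles of a myopic run by line segments. Along this path every client's access is non-decreasing, so every client's cost is non-increasing. In particular $p_i\le\ell_i(0)$, and the run converges. If every client makes a best non-negative addition infinitely often, the run is myopic by convexity of $C_i$ and complete by continuity.

**Upper bound.** Let $\boldsymbol p\ne\boldsymbol0$ be the limit of a complete run, and append it to the path. Fix $y>0$, and put $d_i=C_i(\boldsymbol p)-\ell_i(y)$ and $R=(\beta+1)y$.

Call client $i$ *served* if $x_i(\boldsymbol p)\ge y$. For a served client, let $\boldsymbol z^i$ be the first point of the path at which $x_i=y$. Otherwise let $\boldsymbol z^i=\boldsymbol p$. A served client has $d_i\le z^i_i$, because costs never increase. By (6) for served clients and (8) for the others,
$$d_i\le\lambda\big(s_i(\boldsymbol z^i)\big)\,y\qquad\text{for every }i. \tag{9}$$

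*Case $P\le R$.* A served client has $d_i\le p_i\le s_i(\boldsymbol p)R$. Any other client has $d_i\le by+s_i(\boldsymbol p)R$ by (9). Hence $\sum_id_i\le R+Nby$.

*Case $P>R$.* Call $i$ *early* if the total contribution at $\boldsymbol z^i$ is at most $R$. Early clients are served. Their values $z_i^i$ sum to at most $R$, since the last of their points $\boldsymbol z^i$ dominates the others.

For a client who is not early, evaluate all quantities at $\boldsymbol z^i$. Since $z^i_i\le x_i\le y$, we have $Q_i\ge R-y=\beta y$. By (5),
$$y\ge x_i\ge Q_i\int_0^{s_i}\frac{d\sigma}{b+\beta\sigma}\ge y\ln\Big(1+\frac{\beta s_i}b\Big).$$
Thus $\lambda(s_i)\le eb$, and (9) gives $d_i\le eby$. Hence $\sum_id_i\le R+eNby$.

Since $Nb\le1/\delta$, both cases give
$$\sum_id_i\le\big(\alpha+1+(e-1)Nb\big)y\le(\alpha+3/\delta)y.$$
The bound extends to $y=0$ by continuity. Take the optimal $y$.

**Lower bound.** Take the profile $\boldsymbol p$ from Appendix A.2 with the losses (3). Let the clients rise from $0$ to $p_i$ one after another. A moving client's access stays at most $x_i(\boldsymbol p)$, where the loss has slope $-1$. That access also grows at least as fast as the contribution. The run is therefore myopic, and it is complete because $\boldsymbol p$ is an equilibrium. Let $M\to\infty$ as in Lemma 1. □

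## D Proof of Theorem 4

By (4), we may assume that $N$ is large enough for $\varepsilon:=(\ln N)^{-1/2}\le\frac14$. Put
$$\eta=\frac{\varepsilon e^{-2/\varepsilon}}N,\qquad K=\frac4\eta,\qquad B=\ln\Big(1+\frac\varepsilon\eta\Big)\le\ln(N+1)+\frac2\varepsilon .$$

**Step 1: The rule.** Set $h_i=0$ if $Q_i=0$. Otherwise write $Q=Q_i$ and $S_i=\sum_{j<i}p_j$, and define
$$f(t)=\frac QB\ln\Big(1+\frac{\min\{t,\varepsilon Q\}}{\eta Q}\Big),\qquad\psi(t)=K\ln(t+Q)-\frac{S_i}{t+Q}.$$
The *steps* of client $i$ are $0$ and all $t>0$ with $\psi(t)\in\mathbb Z$. Let $t^-\le p_i<t^+$ be consecutive steps, and set $h_i(\boldsymbol p)=f(t^-)\in[0,Q]$. This rule is monotone. The cumulative offsets $S_i$ are borrowed from systematic sampling (Madow, 1949).

Since $K\le(t+Q)\psi'(t)\le K+1$, consecutive steps satisfy $t^++Q\le e^{1/K}(t^-+Q)$. This has two consequences:

- If $t^-\le Q$, then $t^+-t^-\le4Q/K=\eta Q$.
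- On $[t^-,t^+]$, the derivative $\psi'$ varies by a factor of at most $e^{2/K}\le1+\varepsilon$.

**Step 2: The sum of prices.** Fix a nonzero equilibrium. Call $i$ *small* if $s_i\le\varepsilon/4$. At most $4/\varepsilon$ clients are not small. A small client has $Q\ge P/(1+\varepsilon)$ and $t^+\le p_i+\eta Q\le\varepsilon Q$. Bounding $f'$ from below on $[t^-,t^+]$ gives
$$\rho_i:=\frac{t^+-p_i}{f(t^+)-f(t^-)}\le\frac{t^+-p_i}{t^+-t^-}\cdot B\Big(2\eta+\frac{p_i}Q\Big).$$

If $t^-=0$, then $p_i\le\eta Q$ and $\rho_i\le3B\eta$. Otherwise $\psi(t^+)-\psi(t^-)=1$ and $\psi(t^+)-\psi(p_i)=w(S_i/P)$, where
$$w(u)=1-\operatorname{frac}(K\ln P-u).$$
In both cases,
$$\rho_i\le3B\eta+(1+\varepsilon)^2B\,s_i\,w(S_i/P).$$

The intervals $[S_i/P,\,S_i/P+s_i)$ partition $[0,1)$, and $\int_0^1w=\frac12$. The function $w$ is increasing on each of these intervals except the one containing its discontinuity. Hence $\sum_{i\text{ small}}s_iw(S_i/P)\le\frac12+\frac\varepsilon4$. Since $N\eta\le\varepsilon$,
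$$\sum_{i\text{ small}}\rho_i\le\big(\tfrac12+O(\varepsilon)\big)B .$$

**Step 3: Social cost.** Let $y$ attain $\mathrm{OPT}$ and put $d_i=C_i(\boldsymbol p)-\ell_i(y)$. By (4), the clients that are not small add at most $4y/\varepsilon$ to $\sum_id_i$.

*Case $P\le\varepsilon By$.* Moving to $t^+$ raises a small client's access by some $\Delta\ge f(t^+)-f(t^-)$. At equilibrium, this lowers the loss by at most $t^+-p_i$. Since $\ell_i$ is convex and non-increasing,
$$\ell_i(x_i)-\ell_i(y)\le(t^+-p_i)\max\{1,y/\Delta\}\le\eta P+\rho_iy .$$
Adding the contributions gives
$$\sum_{i\text{ small}}d_i\le\varepsilon By+\varepsilon P+y\sum_{i\text{ small}}\rho_i.$$

*Case $P>\varepsilon By$.* A small client has $Q\ge P/2$, so $f(\varepsilon Q/N)\ge2Q/(\varepsilon B)>y$. The first step above $\varepsilon Q/N$ is at most $2\varepsilon P/N$. Deviating to it shows that $d_i\le2\varepsilon P/N$.

In both cases, $P\le\mathrm{SC}(\boldsymbol p)$ yields
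$$(1-2\varepsilon)\,\mathrm{SC}(\boldsymbol p)\le\sum_i\ell_i(y)+\Big(\big(\tfrac12+O(\varepsilon)\big)B+\frac4\varepsilon\Big)y .$$
Substituting the values of $\varepsilon$ and $B$ proves the theorem. □

## E Proof of Proposition 2

Write $\ell_i(x)=w_i(1+x)^{-a}$ with $w_i=1/c_i$.

**Part 1.** Let $\boldsymbol p$ be a nonzero profile with full sharing, and set $w_i=(1+P)^{1+a}/a$. Then $P$ minimizes $\ell_i(x)+x$. A deviation to $t$ costs at least $\ell_i(t+Q_i)+t\ge\ell_i(P)+p_i$, so $\boldsymbol p$ is an equilibrium. Its social cost is at least $N(1+P)/a$. Taking $1+y=N^{1-r}(1+P)$ gives $\mathrm{OPT}\le(1+1/a)N^{1-r}(1+P)$. The ratio is at least $N^r/(1+a)$.

**Part 2.** Fix $\varepsilon>0$ and apply Appendix A.2 to the concave $\delta$-rule $h_i(\varepsilon\boldsymbol p)/\varepsilon$. Rescaling gives a positive profile for the original rule with $P\le\varepsilon N$ and $\Pi:=\sum_i\pi_i\ge\Lambda/\delta>1$.

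Set $w_i=\pi_i(1+x_i)^{1+a}/a$. Each $C_i$ is convex in $p_i$ and has right derivative zero at this profile, so the profile is an equilibrium. Its social cost is at least $\Pi/a$. Taking $1+y=\Pi^{1-r}$ gives
$$\mathrm{OPT}\le\Pi^{1-r}\big(1+(1+\varepsilon N)^{1+a}/a\big).$$
The ratio is at least $(\Lambda/\delta)^r/\big(a+(1+\varepsilon N)^{1+a}\big)$. Let $\varepsilon\to0$.

**Part 3.** Let $y^*$ attain $\mathrm{OPT}$, and apply (2) with $1+y=\max\{1,\ \alpha^{r-1}(1+y^*)\}$. Then $\ell_i(y)\le\alpha^r\ell_i(y^*)$ and $\alpha y\le\alpha^ry^*$. Hence $\mathrm{SC}\le\alpha^r\,\mathrm{OPT}$. □
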